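\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathbb M}
\newcommand{\QED}{\hfill$\square$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\Large A Dimension-Free Smillie Theorem for Nonexpansive Systems:\\ Cooperative Chains and Degenerate Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorems of Smillie and Smith on tridiagonal cooperative systems rely on strictly positive couplings, or on an observability condition. Their analogues for parabolic equations rely on nondegenerate diffusion. We show that none of this is needed for systems that are nonexpansive in the maximum norm. If a nonexpansive map, acting on vectors or on continuous functions on a compact interval, creates no alternating sign pattern of length at most three in the difference of two states, then every precompact orbit converges to a fixed point. The increments obey an explicit bound that involves only the range and the modulus of continuity of the orbit.

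For a periodically operated chain of compartments with monotone flows and total capacity~$S$, the throughput in the $k$th cycle is within~$S/k$ of its limit, and this is sharp. For well-posed, time-periodic, fully nonlinear degenerate parabolic equations on an interval that are nonincreasing in the unknown, every precompact solution entrains. This includes nonconvex Hamilton--Jacobi equations. On a circle, if the equation depends on the unknown only through its derivatives, is well posed on the line, and has a solution that is periodic up to a drift, then an equicontinuous solution acquires at most one additional frequency.
\end{abstract}

\section{Introduction}
Consider a chain of $n$ scalar subsystems
\begin{equation}\label{eq:chain}
\dot x_i=f_i(t,x_{i-1},x_i,x_{i+1}),\quad i=1,\dots,n,
\end{equation}
where the arguments $x_0$ and $x_{n+1}$ are absent. The chain is \emph{cooperative} if $f_i$ is nondecreasing in $x_{i\pm1}$, and \emph{strongly cooperative} if the corresponding partial derivatives are positive. Smillie~\cite{smillie} proved that the bounded solutions of a smooth, time-invariant, strongly cooperative chain converge to equilibria. Smith~\cite{smith} treated $T$-periodic vector fields and proved \emph{entrainment}, that is, convergence to a $T$-periodic solution.

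Both proofs count sign variations, and Margaliot and Sontag~\cite{MS} traced this tool to the work of Schwarz~\cite{schwarz} on totally positive differential systems. Weiss and Margaliot~\cite{WM} observed that sign variations cannot increase even when the chain is merely cooperative. They obtained entrainment by adding an observability-type condition: one of the two end coordinates of a nonzero difference of solutions must have only isolated zeros.

One motivation given in~\cite{WM} is traffic under periodic lights. Yet standard traffic models need not satisfy this condition, as a saturated link transmits no information about its neighbors~\cite{daganzo}. Also, these models are discretizations of a first-order partial differential equation~(PDE), so a useful result should survive the limit $n\to\infty$. This raises two questions. Does entrainment persist for the degenerate PDEs that are the continuum limits of cooperative chains? Can the transient be bounded independently of~$n$ and of the strength of the couplings?

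Counting sign variations does not settle these questions, because in the limit their number may be infinite for all time. In fact, without a further hypothesis the answer is negative (Example~\ref{exa:lasota}). Here we give a positive answer for systems that are \emph{nonexpansive} in the maximum norm. This class includes conservative monotone flow models, written in terms of cumulative counts.

Our main result, Thm.~\ref{thm:main}, concerns a nonexpansive map on functions of $\xi\in[0,\ell]$ that creates no alternating sign pattern of length at most three. If an orbit $u^0,u^1,\dots$ takes values in an interval of length~$D$ and has a concave modulus of continuity~$\omega$, then
\[
\|u^{k+1}-u^k\|\le \omega(\ell/k)+2D/k .
\]
Hence every precompact orbit converges. For maps that commute with adding constants and orbits with bounded slopes, Thm.~\ref{thm:sharp} gives a bound with the optimal constant. We apply these results to chains, and to well-posed $T$-periodic equations
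\begin{equation}\label{eq:pde}
u_t=F(t,\xi,u,u_\xi,u_{\xi\xi}),
\end{equation}
where $F$ is nonincreasing in $u$ and nondecreasing in $u_{\xi\xi}$. The bounds concern the change over one period. The distance to the limit admits no such bound, even for $\dot x=-\varepsilon x$.

For nondegenerate parabolic equations on an interval, convergence is due to Zelenyak~\cite{zelenyak} and Matano~\cite{matano78}. The time-periodic semilinear case is due to Chen and Matano~\cite{CM} and to Brunovsk\'y, Pol\'a\v cik and Sandstede~\cite{BPS}. Feireisl and Simondon~\cite{FS} treated a class of time-invariant degenerate equations. These results do not require nonexpansiveness. For Hamilton--Jacobi equations, the classical convergence results use convexity or a substitute for it~\cite{BS}. With periodic forcing on a closed manifold, entrainment can fail~\cite{FM}. Bernard and Roquejoffre~\cite{BR} proved, for strictly convex Hamiltonians on the circle, convergence to a solution whose period is a multiple of~$T$. Thm.~\ref{thm:circle} is a counterpart of their result that needs no convexity and allows degenerate diffusion. To the best of our knowledge, neither the bounds nor the convergence results for~\eqref{eq:pde} were known in this generality.

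To explain the idea of the proof, start a second solution below the given one, and lift it slowly using two steep obstacles, one at each end of the interval. By nonexpansiveness, the lifted solution rises no faster than the obstacles. Since no pattern $+-+$ can be created, the given solution exceeds the lifted one on a single interval. The timing of the two obstacles can be chosen so that this interval disappears at any prescribed time and place. There the given solution is touched from above by a slowly rising one, so it too must be slow. Estimating a solution through its intersections with a family of special solutions is a classical technique (see~\cite{galaktionov}). The new ingredient is a family that exists for every map in our class.

Section~\ref{sec:pre} introduces the sign variation property that we use. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:con} concludes.

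\section{Preliminaries}\label{sec:pre}
Throughout, $I$ is either the interval $[0,\ell]$, with $\ell>0$, or a finite subset of it that contains $0$ and~$\ell$. Let $C(I)$ be the space of continuous real functions on~$I$, with the maximum norm~$\|\cdot\|$ and the pointwise order. For finite~$I$ this is~$\R^n$. Let $\Omega\subseteq C(I)$. A map $P:\Omega\to C(I)$ is \emph{nonexpansive} if $\|Pu-Pv\|\le\|u-v\|$ for all $u,v\in\Omega$. An \emph{orbit} is a sequence satisfying $u^{j+1}=Pu^j$.

A \emph{modulus} is a continuous, concave and nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A function~$u$ has modulus~$\omega$ if $|u(\xi)-u(\eta)|\le\omega(|\xi-\eta|)$ for all $\xi,\eta$. By the Arzel\`a--Ascoli theorem, a subset of $C(I)$ is precompact iff it is bounded and its elements have a common modulus.

\subsection{Sign variation diminishing property}
A \emph{pattern} is one of the six words
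\[
(+),\quad(-),\quad(+-),\quad(-+),\quad(+-+),\quad(-+-).
\]
The \emph{amplitude} of a pattern $w=(w_1\dots w_r)$ in $z\in C(I)$ is
\[
a_w(z):=\max\Big\{0,\ \sup_{\xi_1<\dots<\xi_r}\ \min_{1\le i\le r} w_iz(\xi_i)\Big\}.
\]
Thus $a_w(z)>0$ iff $z$ takes the strict signs $w_1,\dots,w_r$ in this order. In this case we say that $z$ \emph{contains}~$w$. Clearly, $|a_w(y)-a_w(z)|\le\|y-z\|$.

\begin{Definition}
A map $P:\Omega\to C(I)$ has the \emph{sign variation diminishing property of order three} (3-SVDP) if, for all $u,v\in\Omega$, every pattern contained in $Pu-Pv$ is contained in $u-v$.
\end{Definition}

This property is preserved under composition, and under replacing $P$ by $u\mapsto-P(-u)$. The patterns of length one show that $P$ is order preserving. Order preservation and nonexpansiveness alone do not imply convergence, as any nontrivial permutation of coordinates shows (see~\cite{LN} for the general theory).

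\begin{Example}\label{exa:tn}
Let $\M$ be the set of tridiagonal matrices with nonnegative off-diagonal entries. If $A(t)\in\M$ is bounded and measurable, then the transition matrix~$\Phi$ of $\dot z=A(t)z$ is totally nonnegative, that is, all its minors are nonnegative~\cite{schwarz,MS}. Let $s^-(z)$ be the number of sign variations in~$z$, ignoring zero entries. Then $s^-(\Phi z)\le s^-(z)$. If equality holds and $\Phi z\ne0$, then the first nonzero entries of $z$ and $\Phi z$ have the same sign~\cite[Ch.~3]{pinkus}. So every pattern contained in $\Phi z$ is contained in~$z$.

The difference of two solutions of a Lipschitz cooperative chain satisfies such a linear system, with difference quotients as coefficients. Hence the period map $x(0)\mapsto x(T)$ of the chain has the 3-SVDP.
\end{Example}

\begin{Lemma}\label{lem:amp}
Let $w$ be a pattern and let $u,v,y,z\in C(I)$.
\begin{enumerate}
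\item[(a)] If $P:C(I)\to C(I)$ is nonexpansive and has the 3-SVDP, then $a_w(Pu-Pv)\le a_w(u-v)$. In particular, if $c\ge0$ and $u\le v+c$ then $Pu\le Pv+c$.
\item[(b)] If $w$ has exactly one minus sign, then $a_w(\min\{y,z\})\le\max\{a_w(y),a_w(z)\}$.
\item[(c)] If $y\le0$, then $a_w(\max\{y,z\})\le a_w(z)$.
\end{enumerate}
\end{Lemma}

{\sl Proof of Lemma~\ref{lem:amp}.}
(a) Let $d:=u-v$, $\delta:=a_w(d)$, and $\tilde d:=\sgn(d)\max\{|d|-\delta,0\}$. Then $\tilde d$ does not contain~$w$, so neither does $P(v+\tilde d)-Pv$. The latter function is within~$\delta$ of $Pu-Pv$. For the last assertion take $w=(+)$.

(b) At the point that carries the minus sign, the minimum equals one of $y,z$. At the other points this same function is at least as large as the minimum.

(c) At every point, $\max\{y,z\}$ lies between $0$ and~$z$.~\QED

\subsection{Maps that commute with constants}
Suppose that $\Omega$ is invariant under adding constants. We call $P$ \emph{homogeneous} if $P(u+c)=Pu+c$ for all $c\in\R$. An order preserving homogeneous map satisfies $\max(Pu-Pv)\le\max(u-v)$, so it is nonexpansive~\cite{CT}.

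We recall the standard construction of the \emph{drift} of such a map. Consider an orbit for which $\max u^j-\min u^j$ is bounded. The sequence $\max(u^j-u^0)$ is subadditive, the sequence $\min(u^j-u^0)$ is superadditive, and their difference is bounded. By Fekete's lemma, there is a unique $\lambda\in\R$ such that
\begin{equation}\label{eq:drift}
\min(u^j-u^0)\le j\lambda\le\max(u^j-u^0)\quad\text{for all }j\ge0.
\end{equation}
In particular, $u^j-j\lambda$ is bounded. By nonexpansiveness, $\lambda$ does not depend on the orbit.

\section{Main results}\label{sec:main}
Our first result requires no smoothness, injectivity, or strict monotonicity.

\begin{Theorem}\label{thm:main}
Suppose that $P:C(I)\to C(I)$ is nonexpansive and has the 3-SVDP. Let $k\ge1$. If the terms $u^0,\dots,u^{k+1}$ of an orbit have modulus~$\omega$ and take values in a common interval of length~$D$, then
\begin{equation}\label{eq:main}
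\|u^{k+1}-u^k\|\le\omega(\ell/k)+\frac{2D}{k}.
\end{equation}
Every precompact orbit of~$P$ converges to a fixed point.
\end{Theorem}

{\sl Proof of Thm.~\ref{thm:main}.}
After conjugating $P$ by the addition of a constant, we may assume that $0\le u^j\le D$ for $j\le k+1$. We may also assume that $D>0$. Fix $\xi_0\in I$. By symmetry, it is enough to bound $u^{k+1}(\xi_0)-u^k(\xi_0)$ from above.

A supporting line of~$\omega$ at $\ell/k$ gives $L,\delta\ge0$ such that
\begin{equation}\label{eq:line}
\omega(r)\le Lr+2\delta\ \text{ for all } r\ge0,\qquad L\ell/k+2\delta=\omega(\ell/k).
\end{equation}
Let $W:=D+L\ell$ and $c:=(D+W)/k$. For $(\alpha,\beta)\in[0,W]^2$, define two rising obstacles
\[
g^j(\xi):=\alpha-L\xi-c(k-j),\qquad h^j(\xi):=\beta-L(\ell-\xi)-c(k-j).
\]
The choice of $c$ gives
\begin{equation}\label{eq:obs}
g^j\le cj-D,\qquad h^j\le cj-D.
\end{equation}
Define $e^0:=0$ and
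\[
e^j:=\max\big\{g^j,\ h^j,\ \min\{cj,\,Pe^{j-1}\}\big\},\quad j=1,\dots,k+1.
\]
These functions depend continuously on $(\alpha,\beta)$.

\emph{Step 1: $e^j$ rises slowly.} By~\eqref{eq:obs}, $e^1\le e^0+c$. Each of $g^j$, $h^j$ and $cj$ increases by~$c$ per step. Induction and Lemma~\ref{lem:amp}(a) therefore yield
\begin{equation}\label{eq:slow}
e^{j+1}\le e^j+c,\quad j=0,\dots,k.
\end{equation}

\emph{Step 2: one pattern stays small.} Let $w$ be the pattern that consists of one minus sign, preceded by a plus sign iff $\alpha>0$, and followed by a plus sign iff $\beta>0$. Let $d^j:=u^j-e^j$. We claim that
\begin{equation}\label{eq:small}
a_w(d^j)\le\delta,\quad j=0,\dots,k.
\end{equation}
By~\eqref{eq:line}, $(u^j-g^j)(\xi)-(u^j-g^j)(\eta)\le2\delta$ whenever $\xi<\eta$. If $\alpha>0$ then $w$ begins with $+-$, so $a_w(u^j-g^j)\le\delta$. If $\alpha=0$ then $u^j-g^j\ge0$ for $j\le k$, so this amplitude is zero. In the same way, $a_w(u^j-h^j)\le\delta$.

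As long as $cj\le D$, both obstacles are nonpositive by~\eqref{eq:obs}. Since $P$ is order preserving, it follows by induction that $d^j\ge0$ for these~$j$, so~\eqref{eq:small} holds. For the remaining~$j$, write
\[
d^j=\min\big\{u^j-g^j,\ u^j-h^j,\ \max\{u^j-cj,\ Pu^{j-1}-Pe^{j-1}\}\big\}.
\]
Here $u^j-cj\le0$, so Lemma~\ref{lem:amp} gives $a_w(d^j)\le\max\{\delta,a_w(d^{j-1})\}$. This proves~\eqref{eq:small}.

\emph{Step 3: choice of the parameters.} Define the following continuous functions of $(\alpha,\beta)$:
\[
\mu:=-d^k(\xi_0),\qquad G_1:=\max_{\xi\le\xi_0}d^k(\xi)-\mu,\qquad G_2:=\max_{\xi\ge\xi_0}d^k(\xi)-\mu.
\]
If $\alpha=W$ or $\beta=W$ then $e^k\ge D$, so $d^k\le0$ and $G_1,G_2\le0$. Let $\pi$ be the nearest-point projection of~$\R$ onto $[0,W]$. By Brouwer's theorem, the map
\[
(\alpha,\beta)\mapsto\big(\pi(\alpha+G_1),\ \pi(\beta+G_2)\big)
\]
has a fixed point. At this point $G_1\le0$, with equality if $\alpha>0$, and $G_2\le0$, with equality if $\beta>0$. Thus $d^k\le\mu$ on~$I$, and evaluating at~$\xi_0$ shows that $\mu\ge0$.

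Suppose that $\mu>0$. The function $d^k$ equals $-\mu$ at~$\xi_0$. It equals $\mu$ somewhere to the left of~$\xi_0$ if $\alpha>0$, and somewhere to the right of~$\xi_0$ if $\beta>0$. Hence $a_w(d^k)\ge\mu$. By~\eqref{eq:small}, we have $0\le\mu\le\delta$ in all cases.

\emph{Step 4: comparison.} Since $u^k\le e^k+\mu$, we have $u^{k+1}\le Pe^k+\mu$. Also, $u^{k+1}\le D\le c(k+1)$. Combining these with~\eqref{eq:slow} gives
\[
u^{k+1}\le e^{k+1}+\mu\le e^k+c+\mu.
\]
But $e^k(\xi_0)=u^k(\xi_0)+\mu$, so
\[
u^{k+1}(\xi_0)-u^k(\xi_0)\le c+2\delta=\frac{2D}{k}+\omega(\ell/k).
\]
This proves~\eqref{eq:main}.

For a precompact orbit, $D$ and $\omega$ can be chosen independently of~$k$. By~\eqref{eq:main}, any limit point~$p$ of the orbit is a fixed point. Then $\|u^k-p\|$ is nonincreasing, so it tends to zero.~\QED

\begin{Remark}\label{rem:clamp}
It is enough that $P$ is defined, with the stated properties, on an order interval $\{u\in C(I):\underline u\le u\le\bar u\}$ that contains the orbit, where $\underline u,\bar u\in C(I)$. Indeed, the truncation $u\mapsto\max\{\underline u,\min\{u,\bar u\}\}$ is nonexpansive and has the 3-SVDP. Applying it before~$P$ does not change the orbit.
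\end{Remark}

The next two examples show that the bound is asymptotically sharp, and that nonexpansiveness cannot be relaxed to a Lipschitz constant close to one.

\begin{Example}
Fix $k$ and a nonzero modulus~$\omega$, and let $r:=\ell/(k+1)$. On $I=[0,\ell]$, let $(Pu)(\xi):=u(\max\{\xi-r,0\})$ and $u^0(\xi):=\omega(\min\{\xi,r\})$. Then $\|u^{k+1}-u^k\|=\omega(r)=D$. By concavity, the right-hand side of~\eqref{eq:main} is at most $(1+3/k)\,\omega(r)$.
\end{Example}

\begin{Example}\label{exa:lasota}
Let $\varepsilon>0$ and $(Pu)(\xi):=e^{\varepsilon}u(e^{-\varepsilon}\xi)$ on $I=[0,1]$. This is the time-one map of $u_t=\varepsilon(u-\xi u_\xi)$, an equation of the type studied by Lasota~\cite{lasota}. It has the 3-SVDP and Lipschitz constant~$e^\varepsilon$. The Lipschitz function $u(\xi)=\xi\sin\big((\pi/\varepsilon)\log\xi\big)$ satisfies $Pu=-u$. Its orbit is compact and does not converge.
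\end{Example}

For homogeneous maps and orbits with bounded slopes we can find the optimal constant. Let $\phi,\psi\in C(I)$ be such that $\psi-\phi$ is nondecreasing, and let
\begin{align}
\Omega&:=\{u\in C(I): u-\phi\text{ and }\psi-u\text{ are nondecreasing}\},\label{eq:omega}\\
S&:=(\psi-\phi)(\ell)-(\psi-\phi)(0).\nonumber
\end{align}
For example, if $\phi=a\xi$ and $\psi=b\xi$, then $\Omega$ consists of the functions with slopes in $[a,b]$, and $S=(b-a)\ell$.

\begin{Theorem}\label{thm:sharp}
Let $\Omega$ be as in~\eqref{eq:omega}. Suppose that $P:\Omega\to C(I)$ is homogeneous and has the 3-SVDP. Let $u^0,u^1,\dots$ be an orbit that stays in~$\Omega$, with drift~$\lambda$. Then $u^k-k\lambda$ converges, and
\begin{equation}\label{eq:sharp}
\|u^k-u^{k-1}-\lambda\|\le S/k\quad\text{for all }k\ge1.
\end{equation}
\end{Theorem}

{\sl Proof of Thm.~\ref{thm:sharp}.}
The set $\Omega$ is closed and equicontinuous. It contains $\phi$ and $\psi$, and it is closed under pointwise maxima and under adding constants. Replacing $P$ by $P-\lambda$, we may assume that $\lambda=0$, so the orbit is precompact. Convergence then follows from~\eqref{eq:sharp}, as in the proof of Thm.~\ref{thm:main}.

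\emph{Step 1: we may assume that $P(\Omega)\subseteq\Omega$.} The running maximum $(Ru)(\xi):=\max_{\eta\le\xi}u(\eta)$ is homogeneous, and it has the 3-SVDP. To see this, suppose that $Ru-Rv$ has alternating strict signs at $\xi_1<\dots<\xi_r$. Let $\eta_i\le\xi_i$ be a point where the larger of the two maxima $(Ru)(\xi_i)$, $(Rv)(\xi_i)$ is attained. Then $(u-v)(\eta_i)$ has the sign of $(Ru-Rv)(\xi_i)$, and the alternation forces $\eta_{i+1}>\xi_i\ge\eta_i$.

The same holds for $(R'u)(\xi):=\max_{\eta\ge\xi}u(\eta)$. The map $u\mapsto\psi+R'(u-\psi)$ makes $\psi-u$ nondecreasing. The map $u\mapsto\phi+R(u-\phi)$ preserves this property, and makes $u-\phi$ nondecreasing. Their composition maps $C(I)$ into~$\Omega$ and is the identity on~$\Omega$, so we may apply it after~$P$.

\emph{Step 2: a three-point inequality.} Let $e\in\Omega$ and $\xi_0,\xi\in I$. By~\eqref{eq:drift}, there is $\eta\in I$ with $u^k(\eta)\le u^0(\eta)$. Therefore
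\begin{align*}
(u^k-e)(\xi_0)-(u^0-e)(\xi)\le{}&[u^k(\xi_0)-u^k(\eta)]+[u^0(\eta)-u^0(\xi)]\\
&+[e(\xi)-e(\xi_0)].
\end{align*}
Subtracting $\phi$ from each of $u^k,u^0,e$ does not change the right-hand side. After this is done, a bracket whose first point lies to the left of its second point is nonpositive. Every other bracket is bounded by an increment of $\psi-\phi$, and these increments are taken over non-overlapping intervals. Hence
\begin{equation}\label{eq:three}
(u^k-e)(\xi_0)\le\min(u^0-e)+S.
\end{equation}

\emph{Step 3: the comparison functions.} Let $c:=S/k$. For $s\in\R$, let $g_s:=\max\{\phi,\psi+s\}$. Pick $s_0<s_1$ such that $g_{s_0}=\phi$ and $g_{s_1}=\psi+s_1$. Starting from $g_s$, iterate the map $e\mapsto\max\{g_s,Pe-c\}$. The iterates are nondecreasing and lie in~$\Omega$. If $K$ is a constant such that $u^j+K\ge g_s$ for all~$j$, then the $j$th iterate is at most $u^j+K$. So the iterates converge uniformly to a function $e_s\in\Omega$ with
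\begin{equation}\label{eq:es}
e_s=\max\{g_s,\ Pe_s-c\}.
\end{equation}
By nonexpansiveness, $\|e_s-e_{s'}\|\le|s-s'|$.

Let $d^j:=u^j-e_s$ and let $r\le\min d^0$. By~\eqref{eq:es},
\[
d^j-r-jc=\min\big\{u^j-g_s-r-jc,\ \ Pu^{j-1}-P\big(e_s+r+(j-1)c\big)\big\}.
\]
The first function in the braces is the minimum of a nondecreasing function and a nonincreasing one. It is nondecreasing if $s=s_0$, and nonincreasing if $s=s_1$. Since $d^0-r\ge0$, induction using Lemma~\ref{lem:amp}(b) and the 3-SVDP shows that $d^j-r-jc$ does not contain $(+-+)$. Likewise, it does not contain $(+-)$ if $s=s_0$, and it does not contain $(-+)$ if $s=s_1$.

\emph{Step 4: touching.} By symmetry, it is enough to rule out that $u^k(\xi_0)-u^{k-1}(\xi_0)>c$ for some~$\xi_0$. If this holds, then~\eqref{eq:three} gives, for every~$s$,
\[
d^{k-1}(\xi_0)<\min d^0+(k-1)c.
\]
So we can apply Step~3 with $j=k-1$ and with $r+(k-1)c$ larger than $d^{k-1}(\xi_0)$ by an arbitrarily small amount. Consider the nonnegative continuous functions
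\[
H_1(s):=\max_{\xi\le\xi_0}d^{k-1}(\xi)-d^{k-1}(\xi_0),\qquad H_2(s):=\max_{\xi\ge\xi_0}d^{k-1}(\xi)-d^{k-1}(\xi_0).
\]
Step~3 shows that $\min\{H_1,H_2\}\equiv0$, $H_1(s_0)=0$, and $H_2(s_1)=0$. By the intermediate value theorem, $H_1(s)=H_2(s)$ for some~$s$, and then both vanish.

For this~$s$ we have $u^{k-1}\le e_s+m$, with equality at~$\xi_0$, where $m:=d^{k-1}(\xi_0)$. By~\eqref{eq:es}, $u^k\le Pe_s+m\le e_s+c+m$. Evaluating at~$\xi_0$ gives $u^k(\xi_0)\le u^{k-1}(\xi_0)+c$, a contradiction.~\QED

\subsection{Applications to cooperative chains}
In this subsection, all vector fields and flows are $T$-periodic, bounded and measurable in~$t$ for each fixed state, and Lipschitz in the state uniformly in~$t$. No coupling is assumed to be positive.

\begin{Corollary}
Suppose that~\eqref{eq:chain} is cooperative on~$\R^n$, $n\ge2$, and that $f(t,x+c\mathbf 1)\le f(t,x)$ for all $c\ge0$, where $\mathbf 1$ is the vector of ones. Then every bounded solution converges to a $T$-periodic solution. If its entries stay in an interval of length~$D$, and $|x_{i+1}(t)-x_i(t)|\le c_i$ for all $t\ge0$, with $c_i>0$, then
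\[
\|x((k+1)T)-x(kT)\|\le\frac{2D+c_1+\dots+c_{n-1}}{k}\quad\text{for all }k\ge1.
\]
\end{Corollary}

{\sl Proof.}
The period map has the 3-SVDP by Example~\ref{exa:tn}. It is nonexpansive because $x(t)+c\mathbf 1$ is a supersolution for $c\ge0$. Apply Thm.~\ref{thm:main} with $I=\{0,c_1,c_1+c_2,\dots\}$ and $\omega(r)=r$.~\QED

Next, consider a chain of compartments
\begin{equation}\label{eq:flow}
\dot\rho_i=q_{i-1}(t,\rho_{i-1},\rho_i)-q_i(t,\rho_i,\rho_{i+1}),\quad i=1,\dots,n,
\end{equation}
where the arguments $\rho_0$ and $\rho_{n+1}$ are absent. We assume that the flow $q_i$ is nondecreasing in~$\rho_i$ and nonincreasing in~$\rho_{i+1}$, and that the box $\prod_i[0,c_i]$ is invariant.

This covers the continuous-time version of the cell transmission model~\cite{daganzo} with periodic traffic lights. It also covers the ribosome flow model, with rates that may vanish. For positive rates, entrainment of the latter model was proved in~\cite{MST}. Let
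\[
Q_i(k):=\int_{(k-1)T}^{kT}q_i\,dt,\quad i=0,\dots,n,
\]
denote the throughput of link~$i$ in the $k$th cycle.

\begin{Corollary}\label{cor:flow}
Every solution of~\eqref{eq:flow} in the box converges to a $T$-periodic solution. There is a number~$Q$, independent of the solution, such that
\[
|Q_i(k)-Q|\le\frac{c_1+\dots+c_n}{k}\quad\text{for all }i\text{ and all }k\ge1.
\]
\end{Corollary}

{\sl Proof.}
Following~\cite{newell}, introduce cumulative counts $u_0,\dots,u_n$ with $u_{i-1}-u_i=\rho_i$ and $\dot u_i=q_i$. Then
\[
\dot u_i=q_i(t,u_{i-1}-u_i,u_i-u_{i+1})
\]
is a cooperative chain. Its period map is homogeneous and has the 3-SVDP. It maps the set~\eqref{eq:omega} into itself, where $I=\{0,\dots,n\}$, $\psi=0$, and $\phi(i)=-(c_1+\dots+c_i)$. Since $Q_i(k)=u_i(kT)-u_i((k-1)T)$, Thm.~\ref{thm:sharp} gives the result, with $Q=\lambda$.~\QED

For the \emph{average} of $Q_i(1),\dots,Q_i(k)$, this bound follows at once from~\eqref{eq:drift}. Corollary~\ref{cor:flow} says that it holds for the $k$th cycle alone. In the time-invariant case $Q=\bar qT$ for a constant~$\bar q$. Taking $T=t/k$ and letting $k\to\infty$ then shows that every flow at time $t>0$ is within $(c_1+\dots+c_n)/t$ of~$\bar q$.

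\begin{Example}
Fix $k$. Let $n=1$, $q_0=0$, $q_1=\min\{c_1/(kT),K\rho_1\}$ with $K>0$, and $\rho_1(0)=c_1$. Then $Q=0$, and $Q_1(k)\to c_1/k$ as $K\to\infty$. So the bounds in Corollary~\ref{cor:flow} and Thm.~\ref{thm:sharp} are optimal for every~$k$.
\end{Example}

\subsection{Applications to degenerate parabolic equations}
Consider~\eqref{eq:pde} on $I=[0,\ell]$. We assume that $F$ is continuous, $T$-periodic in~$t$, nonincreasing in~$u$, and nondecreasing in~$u_{\xi\xi}$. It may be independent of~$u_{\xi\xi}$.

At each endpoint we impose a continuous $T$-periodic boundary condition of one of two kinds. The first is a Dirichlet condition, attained pointwise. The second is a condition $B(t,u,u_\xi)=0$, with $B$ nondecreasing in~$u$, understood in the viscosity sense. Solutions, subsolutions and supersolutions are continuous, and are meant in the viscosity sense~\cite{CIL}. We assume that the problem is well posed in the following usual sense (see~\cite{CIL,barles} for sufficient conditions).

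\begin{Assumption}\label{ass:wp}
Every bounded and uniformly continuous initial function that matches the Dirichlet conditions, if any, generates a solution for $t\ge0$ that is bounded on bounded time intervals. For every $\tau>0$, if $u$ is a bounded subsolution and $v$ is a bounded supersolution on $[0,\tau]\times I$, with $u(0,\cdot)\le v(0,\cdot)$, then $u\le v$.
\end{Assumption}

\begin{Theorem}\label{thm:pde}
Suppose that Assumption~\ref{ass:wp} holds. Let $u$ be a solution, and let $u^k:=u(kT,\cdot)$.
\begin{enumerate}
\item[(a)] If $\{u^k\}$ is bounded and equicontinuous, then $u$ converges uniformly to a $T$-periodic solution, and the bound~\eqref{eq:main} holds.
\item[(b)] Suppose that there is no Dirichlet condition, and that $F$ and the functions~$B$ are independent of~$u$. If $\{u^k\}$ is equicontinuous, then $u$ converges uniformly to a solution~$p$ with $p(t+T,\cdot)=p(t,\cdot)+\lambda$ for some $\lambda\in\R$. If the slopes of all the~$u^k$ lie in $[a,b]$, then $\|u^k-u^{k-1}-\lambda\|\le(b-a)\ell/k$ for all $k\ge1$.
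\end{enumerate}
\end{Theorem}

The hypothesis in~(a) is clearly also necessary for convergence. Part~(b) applies to the continuum traffic model $u_t=q(t,\xi,-u_\xi)$, where $-u_\xi$ is the density and the flux~$q$ need not be concave. For a solution with densities in $[0,\bar\rho]$, the throughput at every point in the $k$th cycle is within $\bar\rho\ell/k$ of its limit.

We require the following result, which is a viscosity version of the classical argument behind the lap number~\cite{matano82}. We also use the standard fact that two paths in a closed rectangle must meet if their endpoints are interlaced on its boundary.

\begin{Lemma}\label{lem:path}
Suppose that Assumption~\ref{ass:wp} holds, and let $u,v$ be bounded solutions on $[0,\tau]\times I$. Then every point of the set $\{u>v\}$ is joined to $\{0\}\times I$ by a path in this set. The map $u(0,\cdot)\mapsto u(\tau,\cdot)$ is nonexpansive and has the 3-SVDP. The same is true if $I$ is replaced by~$\R$, here and in Assumption~\ref{ass:wp}.
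\end{Lemma}

{\sl Proof of Lemma~\ref{lem:path}.}
Let $O$ be a connected component of $\{u>v\}$. It is relatively open and path connected. Define $y:=u$ on~$O$ and $y:=v$ elsewhere. Then $y$ is continuous and $y\ge v$.

A test function that touches $y$ from above at a point of~$O$ also touches~$u$ there. At any other point, it touches~$v$ from above. So $y$ is a subsolution. If $O$ did not meet $\{0\}\times I$, comparison would give $y\le v$, which is false on~$O$. This proves the first assertion.

Suppose that $u-v$ has alternating strict signs at $(\tau,\xi_1),\dots,(\tau,\xi_r)$, with $\xi_1<\dots<\xi_r$. Join each of these points to a point $(0,\eta_i)$ by a path along which the sign is constant. Consecutive paths are disjoint, so $\eta_1<\dots<\eta_r$. This is the 3-SVDP. Finally, $v+c$ is a supersolution for $c\ge0$, and this gives nonexpansiveness.~\QED

{\sl Proof of Thm.~\ref{thm:pde}.}
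Let $P$ be the period map. In case~(a), the functions $\inf_ku^k$ and $\sup_ku^k$ are continuous, and every function between them matches the Dirichlet conditions. By Lemma~\ref{lem:path} and Remark~\ref{rem:clamp}, Thm.~\ref{thm:main} applies, so $u^k$ converges to a fixed point of~$P$. The solution~$p$ emanating from this point is $T$-periodic, and $\|u(t,\cdot)-p(t,\cdot)\|\le\|u^k-p(0,\cdot)\|$ for $t\ge kT$.

In case~(b), $P$ is homogeneous. By~\eqref{eq:drift}, $u^k-k\lambda$ is a precompact orbit of $P-\lambda$. Convergence follows as in~(a), and the bound follows from Thm.~\ref{thm:sharp}.~\QED

\subsection{Equations on a circle}
On a circle entrainment can fail, since $u_t+u_\xi=0$ has rotating solutions. We now use the quantitative form of Thm.~\ref{thm:main} to show that at most one new frequency can appear.

Let $F$ be as above, and suppose in addition that it is independent of~$u$ and $1$-periodic in~$\xi$. We normalize $T=1$.

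\begin{Theorem}\label{thm:circle}
Suppose that Assumption~\ref{ass:wp} holds with $I$ replaced by~$\R$. Suppose also that there is a solution~$p$ that is $1$-periodic in~$\xi$ and satisfies $p(t+1,\cdot)=p(t,\cdot)+\lambda$. Let $u$ be a solution, $1$-periodic in~$\xi$, such that the functions $z^k:=(u-p)(k,\cdot)$ have a common modulus~$\omega$. Then there is $\theta\in\R$ such that
\begin{equation}\label{eq:circle}
\lim_{k\to\infty}\|z^{k+m}-z^k\|\le\omega\big(\dist(m\theta,\Z)\big)\quad\text{for all integers }m\ge1.
\end{equation}
Furthermore, there is a continuous map~$V$ from the closure of $\{k\theta:k\ge0\}$ in~$\R/\Z$ into $C(\R/\Z)$ such that $\|z^k-V(k\theta)\|\to0$.
\end{Theorem}

In particular, if $\theta$ is rational with denominator~$m$, then $u$ converges to a solution that is $m$-periodic in time up to a drift. Equality can hold in~\eqref{eq:circle}, for example for $u_t+\theta u_\xi=0$ with $p=0$, $u(0,\xi)=\dist(\xi,\Z)$ and $\omega(r)=r$.

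{\sl Proof of Thm.~\ref{thm:circle}.}
Let $P_m$ map $v(0,\cdot)-p(0,\cdot)$ to $v(m,\cdot)-p(m,\cdot)$, where $v$ is any solution on~$\R$ with bounded and uniformly continuous initial data. This map is nonexpansive, has the 3-SVDP, fixes the constants, and commutes with integer translations. The sequence $z^k$ is a precompact orbit of~$P_1$. Its set~$K$ of limit points is compact, and $P_1K=K$.

The sequences $\max z^k$, $-\min z^k$ and $\|z^{k+m}-z^k\|$ are nonincreasing. After adding a constant to~$p$, we may denote their limits by $0$, $2h$ and~$\delta_m$. If $h=0$ there is nothing to prove, so assume that $h>0$.

Let $v$ be a solution with $v(0,\cdot)-p(0,\cdot)\in K$, and let $Z:=v-p$. Then $-2h\le Z\le0$. For every integer $j\ge0$, the function $Z(j,\cdot)$ attains both bounds and has modulus~$\omega$. Also, $\|Z(j+m,\cdot)-Z(j,\cdot)\|=\delta_m$.

The \emph{width} of a path is the length of its projection on the space axis. A path \emph{crosses} a strip $[t_0,t_1]\times\R$ if it lies in the strip and joins its two sides. We use the following fact three times:
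\begin{itemize}
\item[($*$)] If a path of width at most~$b$ crosses a strip, then any path in the strip that avoids all its integer translates in space has width at most $b+1$.
\end{itemize}
Indeed, a wider path would pass from the left of one translate to its right.

\emph{Step 1: the number $\theta$.} Call a path \emph{low} if $Z<-h$ on it, and \emph{high} if $Z>-h$ on it. By Lemma~\ref{lem:path}, every strip $[j,j+1]\times\R$ is crossed by a high path. The same is true for every initial function in~$K$, and a high path stays high under small changes of the initial function. By the compactness of~$K$, these high paths can be chosen with uniformly bounded width. By~($*$), all low paths in such strips have uniformly bounded width.

A \emph{track} of length~$N$ is a concatenation of low paths that cross $N$ consecutive strips $[j,j+1]\times\R$, in order of increasing time. Tracks of every length exist, by repeated use of Lemma~\ref{lem:path}. Let $b_N$ be the supremum of the signed displacements in~$\xi$ of the tracks of length~$N$, and let $b_0:=0$. This sequence is subadditive, and $b_N/N$ is bounded. So
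\[
\theta:=\lim_{N\to\infty}b_N/N=\inf_{N\ge1}b_N/N
\]
is finite.

Choose a track $\gamma$ of length~$N$ with displacement at least $\theta N-1$. After an integer shift in time, which preserves the properties of~$Z$ listed above, we may assume that it crosses $\Sigma:=[0,N]\times\R$. Its displacement over the first $j$ strips lies between $\theta N-1-b_{N-j}$ and~$b_j$. Since $\max_{j\le N}(b_j-\theta j)=o(N)$, the width of~$\gamma$ in the moving coordinate $\zeta:=\xi-\theta t$ is at most some number $\sigma_N=o(N)$. From here on, widths are measured in~$\zeta$, for which~($*$) remains valid.

\emph{Step 2: a localized solution.} For every $\varepsilon\in(0,h)$, Lemma~\ref{lem:path} gives a path~$\Gamma_\varepsilon$ that crosses~$\Sigma$ and on which $Z>-\varepsilon$. It avoids the translates of~$\gamma$, so its width is at most $\sigma_N+1$. On any path in $\Sigma\cap\{Z<0\}$ we have $Z<-\varepsilon$ for some $\varepsilon\in(0,h)$. Such a path avoids the translates of~$\Gamma_\varepsilon$, so its width is at most $\sigma_N+2$.

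Let $O$ be the union of the components of $\Sigma\cap\{Z<0\}$ that meet $\{|\zeta|\le1\}$. Let $\tilde Z:=Z$ on~$O$ and $\tilde Z:=0$ on $\Sigma\setminus O$. Then $\tilde Z$ is continuous, and
\[
\tilde Z=Z\ \text{ for }|\zeta|\le1,\qquad \tilde Z=0\ \text{ for }|\zeta|\ge\sigma_N+3.
\]
At integer times $\tilde Z$ has modulus~$\omega$, because $Z$ vanishes somewhere on any segment from a point of~$O$ to a point outside~$O$.

The function $p+\tilde Z$ is a solution on~$\Sigma$. Indeed, near a point where $Z<0$ it coincides with $v$ or with~$p$. At a point where $Z=0$, the inequalities $v\le p+\tilde Z\le p$ are equalities. So at such a point a test function from above touches~$v$, and a test function from below touches~$p$.

\emph{Step 3: reduction to an interval.} Fix $m$, let $r$ be an integer nearest to~$m\theta$, and take $N=m(k+1)$. The functions
\[
y^j(\xi):=\tilde Z(jm,\xi+jr),\quad j=0,\dots,k+1,
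\]
vanish outside the interior of a compact interval~$J$ of length $\ell_k:=(k+1)|m\theta-r|+2\sigma_N+6$.

Define a map on $C(J)$ as follows. Extend the function to~$\R$ by its values at the endpoints, apply~$P_m$, replace $\xi$ by $\xi+r$, and restrict to~$J$. This map is nonexpansive, has the 3-SVDP, and takes $y^j$ to~$y^{j+1}$. By Thm.~\ref{thm:main},
\[
\|y^{k+1}-y^k\|\le\omega(\ell_k/k)+4h/k.
\]
On the unit interval $|\xi+kr-km\theta|\le1/2$, both $y^k$ and $y^{k+1}$ are evaluated at points with $|\zeta|\le1$. There $y^{k+1}-y^k=Z((k+1)m,\cdot)-Z(km,\cdot)$, so the left-hand side is at least~$\delta_m$. Letting $k\to\infty$ gives~\eqref{eq:circle}.

\emph{Step 4: the asymptotic phase.} This step is standard for nonexpansive maps (cf.~\cite{DS}). Since $P_kK=K$, we can choose $Y_k\in K$ with $\|P_kY_k-z^k\|=\dist(z^k,K)$. Let $Y$ be a limit point of the~$Y_k$. For $j\ge k$,
\[
\|P_jY-z^j\|\le\|Y-Y_k\|+\dist(z^k,K),
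\]
so $\|P_jY-z^j\|\to0$. By~\eqref{eq:circle}, $\|P_iY-P_jY\|\le\omega(\dist((i-j)\theta,\Z))$. Hence $V(j\theta):=P_jY$ is well defined and extends continuously to the closure.~\QED

\section{Conclusions}\label{sec:con}
For nonexpansive systems, the sign variation property of totally nonnegative differential systems is enough for entrainment. Neither strong cooperativity nor observability is required. Our proof tracks only patterns of length at most three, so it does not depend on the number of sign variations being finite. This is why it gives dimension-free bounds and applies to first-order and degenerate parabolic equations.

Example~\ref{exa:lasota} shows that some restriction on expansion is needed. One topic for further research is to find out whether nonlinear diffusion can take its place, as in time-periodic porous medium equations with growth terms. Another is to extend Corollary~\ref{cor:flow} to chains with state-dependent on- and off-ramps, where the cumulative counts no longer form a tridiagonal system.

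\end{document}
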